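# On the Atoms of Semi-Algebraic Plane Regions: A Short Proof of Sufficiency and Necessity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plane region may have many pieces, holes and islands, and it is useful to describe it by regions homeomorphic to a closed disk. Sanjiang Li associated with each bounded semi-algebraic region a finite set of such disks, called its atoms. He proved that, once the role of each atom in its own region is known, the nine-intersection relation between two regions is determined by the relations between their atoms, and that no atom can be left out.

This paper gives a short proof of both statements, and of the structural result on which the definition of atoms rests. We treat the inside and the outside of a Jordan curve alike. Sufficiency then follows from two applications of one separation property, and necessity from one perturbation that works for every kind of atom. The main outside tools are the triangulation theorem for semi-algebraic sets and the Jordan–Schoenflies theorem.

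## 1. Introduction

Qualitative spatial reasoning describes configurations of spatial objects by finitely many relations. The best known topological models are the 9-Intersection Model [7] and RCC8 [11], which agree on *simple regions*, i.e. topological closed disks. Geographic objects are often more complicated, and this has led to the study of simple regions with holes [6], composite regions [3], and general complex regions [12].

Li [8] brought these notions together for bounded semi-algebraic regions. His main result has three parts.

- *Structure* [8, Proposition 6]. The faces and holes of such a region are simple regions with holes, and its envelope is a composite region. The simple regions occurring in these descriptions are its *atoms*.
- *Sufficiency* [8, Theorem 1]. Given how two such regions are composed from their atoms, the relations between the atoms determine the 9-intersection relation between the regions.
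- *Necessity* [8, Lemma 9 and Theorem 2]. This fails if any single atom is omitted.

The proof in [8] obtains the structure from two separate arguments about reachability by arcs. It obtains sufficiency from eight lemmas, which pass through three intermediate topological conditions. For necessity it distinguishes three kinds of atoms.

Our aim is to prove all three parts, in the same generality, without these distinctions. The starting point is that every cycle in the boundary of a component $c$ has $c$ on one side and a whole connected component of the exterior of $c$ on the other. So a connected open set that misses $c$ misses the entire side containing $c$ of some such cycle. That side is again connected and open, and the observation can be applied to it in turn. Two applications reduce the disjointness of two components to a single entry in the 9-intersection matrix of two atoms.

Section 2 fixes the terminology, and Section 3 describes the atoms by cycles. Section 4 proves sufficiency and necessity. Section 5 compares the proof with earlier work, and Section 6 concludes. No result of [8] is assumed.

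## 2. Backgrounds

### 2.1 Basic Topological Notions

We work in the sphere $S=\mathbb R^2\cup\{\infty\}$. We write $X^\circ$, $\overline X$, $\partial X$ and $X^e=S\setminus\overline X$ for the interior, closure, boundary and exterior of $X$. A *bounded region* is a nonempty bounded set $X\subseteq\mathbb R^2$ with $X=\overline{X^\circ}$. Passing from the plane to $S$ only adds $\infty$ to the unbounded component of $X^e$, and changes none of the notions below. Two sets *meet* if they intersect, and *miss* each other otherwise.

A *simple region* is a subset of $\mathbb R^2$ homeomorphic to a closed disk. The Jordan–Schoenflies theorem (see [13]) says the following about a Jordan curve $\gamma\subseteq\mathbb R^2$. The set $S\setminus\gamma$ has exactly two connected components, each has boundary $\gamma$, and they are $o^\circ$ and $o^e$ for a simple region $o$. We call them the *sides* of $\gamma$, or of $o$. An open set that misses one side also misses its closure, and so lies in the other side.

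**Lemma 1.** *A connected open set $W$ meets the boundary of a bounded region $X$ iff it meets both $X^\circ$ and $X^e$.*

*Proof.* Each point of $\partial X$ lies in the closures of both $X^\circ$ and $X^e$, which gives one direction. If $W$ misses $\partial X$, it is covered by the disjoint open sets $X^\circ$ and $X^e$, and so lies in one of them. ∎

### 2.2 Complex Regions and Their Components

We use the definitions of [8], the second of which adapts [6] and [3].

**Definition 1.** A *component* of a bounded region $A$ is a connected component of $S\setminus\partial A=A^\circ\cup A^e$. The component containing $\infty$ is denoted by $b_0$. The closure of any other component is a *face* if the component lies in $A^\circ$, and a *hole* if it lies in $A^e$. The *envelope* $\widehat A$ is the union of the faces and holes.

**Definition 2.** A bounded region $X$ is a *simple region with holes*, written $X=(a_0;a_1,\dots,a_k)$ with $k\ge0$, if $X^\circ$ is connected and $X=a_0\setminus\bigcup_{i=1}^k a_i^\circ$, where

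- the $a_i$ are simple regions contained in $a_0$, and
- the sets $\partial a_0\cap\partial a_i$ ($i\geq1$) and $a_i\cap a_j$ ($1\le i<j$) have at most one point each.

It is a *composite region* if $X^e$ is connected and $X$ is a finite union of simple regions, any two of which share at most one point.

## 3. Semi-Algebraic Regions

A subset of $\mathbb R^n$ is *semi-algebraic* if it is a finite Boolean combination of solution sets of polynomial inequalities. A map is semi-algebraic if its graph is, and such maps take semi-algebraic sets to semi-algebraic sets [2].

**Proposition 1** (triangulation theorem [2, Theorem 9.2.1]). *Let $Y\subseteq X$ be semi-algebraic sets with $X$ compact. There are a finite simplicial complex $K$ and a semi-algebraic homeomorphism $|K|\to X$ such that $Y$ is a union of images of open simplices.*

Let $A$ be a bounded semi-algebraic region. Identify $S$ with the unit sphere by stereographic projection, and apply Proposition 1 to $A\subseteq S$. By *vertices*, *edges* and *triangles* we mean the images of the open simplices. As in any triangulated closed surface, each edge lies between two triangles, and the triangles at a vertex are arranged cyclically.

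If $X$ is a union of closed triangles, then $\partial X$ is the graph formed by the edges that have exactly one of their two triangles in $X$, together with their ends. All its degrees are even, since in going around a vertex we enter $X$ as often as we leave it.

The triangles are dense in $S$ and $A=\overline{A^\circ}$, so $A$ is a union of closed triangles. Hence each component $c$ of $A$ is an open union of simplices, there are finitely many components, and $\overline c$ is also a union of closed triangles. Put
$$G_c=\partial\overline c\ \subseteq\ \overline c\setminus c\ \subseteq\ \partial A .$$
A cycle $\gamma$ of the graph $G_c$ (cycles have no repeated vertices) is a Jordan curve missing the connected set $c$. Write $\gamma^+$ for its side containing $c$, and $\gamma^-$ for its other side.

**Lemma 2.** *The map $\gamma\mapsto\gamma^-$ is a bijection from the cycles of $G_c$ onto the connected components of $S\setminus\overline c$. Each edge of $G_c$ lies on exactly one cycle of $G_c$.*

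*Proof.* The open set $\gamma^-$ misses $c$, so it misses $\overline c$. It is connected and its boundary $\gamma$ lies in $\overline c$. It is therefore a connected component of $S\setminus\overline c$. The map is injective because $\gamma=\partial\gamma^-$.

Let $e$ be an edge of $G_c$, and let $t_e$ be the triangle at $e$ that is not in $c$. Since all degrees are even, $e$ lies on a cycle $\gamma$. Both sides of $\gamma$ have $e$ in their boundary, so $t_e\subseteq\gamma^-$. This determines the connected component $\gamma^-$, and hence $\gamma$.

Finally, let $V$ be a connected component of $S\setminus\overline c$. A path from $V$ to $c$ avoiding the vertices first meets $\overline c$ on an edge $e$ of $G_c$, and arrives there through $t_e$. So $V=\gamma^-$ for the cycle $\gamma$ through $e$. ∎

Comparing Lemma 2 with Definition 2 gives the structural part of the result.

**Proposition 2.** *Let $c$ be a component of a bounded semi-algebraic region $A$, and consider the simple regions bounded by the cycles of $G_c$.*

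1. *If $c\ne b_0$, then $\overline c$ is a simple region with holes, and these simple regions are its envelope and its holes.*
2. *If $c=b_0$, then $\widehat A$ is a composite region, and these simple regions are its faces.*

*Proof.* The verification is in Appendix A. ∎

**Definition 3** [8]. The *atoms* of $A$ are the envelope and the holes of each face or hole of $A$, together with the faces of $\widehat A$. They form the set $\mathrm{Atom}(A)$. By the *decomposition* of $A$ we mean the finite list recording which atoms play these roles for each face, for each hole, and for $\widehat A$.

By Proposition 2, the atoms are exactly the simple regions bounded by the cycles of the graphs $G_c$. Define
$$\mathrm{Side}(c)=\{\gamma^+:\gamma\text{ is a cycle of }G_c\}.$$
This set can be read off from the decomposition. It is $\{a_0^\circ,a_1^e,\dots,a_k^e\}$ when $\overline c=(a_0;a_1,\dots,a_k)$, and it consists of the exteriors of the faces of $\widehat A$ when $c=b_0$.

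**Corollary 1.** *Let $A$ be a bounded semi-algebraic region.*

- *(a) A nonempty connected open set that misses a component $c$ misses some member of $\mathrm{Side}(c)$.*
- *(b) The boundaries of the atoms have union $\partial A$, and each edge lies on at most two of them.*

*Proof.* (a) The set misses $\overline c$. By Lemma 2 it lies in some $\gamma^-$, so it misses $\gamma^+$.

(b) An edge of $\partial A$ has one triangle in $A^\circ$ and one in $A^e$. So it belongs to $G_c$ for exactly two components $c$, and it lies on exactly one cycle of each of these two graphs. Conversely, every $G_c$ lies in $\partial A$. ∎

## 4. Local Characterization of the 9-Intersection Relations

Let $[X,Y]$ be the truth value of "$X$ meets $Y$". The *9-intersection relation* [7] of two bounded regions is
$$M(A,A')=\begin{pmatrix}
[A^\circ,A'^\circ]&[A^\circ,\partial A']&[A^\circ,A'^e]\\
[\partial A,A'^\circ]&[\partial A,\partial A']&[\partial A,A'^e]\\
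[A^e,A'^\circ]&[A^e,\partial A']&[A^e,A'^e]
\end{pmatrix}.$$
For two simple regions, the four corner entries record which sides meet.

### 4.1 The Sufficiency Theorem

**Theorem 1.** *Let $A$ and $A'$ be bounded semi-algebraic regions. Then $M(A,A')$ is determined by the relations $M(o,o')$ with $o\in\mathrm{Atom}(A)$ and $o'\in\mathrm{Atom}(A')$, through Boolean formulas that depend only on the decompositions of $A$ and $A'$.*

One lemma is needed.

**Lemma 3.** *For all components $c$ of $A$ and $c'$ of $A'$,*
$$[c,c']=\bigwedge_{H\in\mathrm{Side}(c)}\ \bigwedge_{H'\in\mathrm{Side}(c')}[H,H'].$$

*Proof.* If $c$ meets $c'$, then every $H\supseteq c$ meets every $H'\supseteq c'$. If $c'$ misses $c$, then by Corollary 1(a) it misses some $H\in\mathrm{Side}(c)$. Now $H$ is a nonempty connected open set that misses $c'$. By Corollary 1(a) for $A'$, it misses some $H'\in\mathrm{Side}(c')$. ∎

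*Proof of Theorem 1.* Each $[H,H']$ in Lemma 3 is a corner entry of some $M(o,o')$, so all the values $[c,c']$ are determined. For $X\in\{A^\circ,A^e\}$ and $X'\in\{A'^\circ,A'^e\}$ we have
$$\begin{aligned}
{[X,X']}&=\bigvee_{c\subseteq X}\ \bigvee_{c'\subseteq X'}[c,c'],\\
[X,\partial A']&=\bigvee_{c\subseteq X}\Bigg(\Big(\bigvee_{c'\subseteq A'^\circ}[c,c']\Big)\wedge\Big(\bigvee_{c'\subseteq A'^e}[c,c']\Big)\Bigg),\\
[\partial A,\partial A']&=\bigvee_{o,\,o'}[\partial o,\partial o'].
\end{aligned}$$
The first line holds because $X$ and $X'$ are unions of components. The second is Lemma 1 applied to each $c$, and exchanging $A$ and $A'$ in it gives $[\partial A,X']$. The third follows from Corollary 1(b). These are all nine entries. ∎

**Remark 1.** The procedure in [8, Section 4.1] also uses the decompositions, and they cannot be dropped. Let
$$C=\{(x,y): x^2+y^2\le1\le x^2+4y^2\}.$$
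Its atoms are two faces $a_1,a_2$, a hole $b$, and the disk $\widehat C$. Each of $a_1$ and $b$ equals one atom, touches two others externally, and is a tangential proper part of the fourth. Yet $C^\circ$ meets $a_1^\circ$ and misses $b^\circ$.

### 4.2 The Necessity Theorem

As in [8], we show that an atom is needed by moving a small piece of its boundary off $\partial A$. The direction matters. In the region $C$ above, the boundary of $b$ must move inwards and that of $\widehat C$ outwards, or else the relation to a face changes. The proof below chooses the direction by a single rule.

**Theorem 2.** *Let $d$ be an atom of a bounded semi-algebraic region $A$. There is a semi-algebraic simple region $d'$ such that $M(A,d')\neq M(A,d)$, while $M(o,d')=M(o,d)$ for every atom $o\ne d$ of $A$. Thus no atom can be omitted from Theorem 1.*

*Proof.* Fix an edge $e$ of $\partial d$, with triangles $t_1$ and $t_2$. For an atom $o$, let $H_i(o)$ be the side of $o$ containing $t_i$. Then $H_1(o)\neq H_2(o)$ iff $e\subseteq\partial o$. Put $D_i=H_i(d)$.

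*The direction.* We can number $t_1,t_2$ so that
$$H_1(o)\text{ meets }D_2\quad\text{for every atom }o\ne d.\tag{1}$$
Indeed, if $e\not\subseteq\partial o$, both sets contain $t_2$, whichever numbering is used. By Corollary 1(b), at most one atom $o\neq d$ remains. If both numberings failed for it, then $H_1(o)$ would miss $D_2$ and $D_1$ would miss $H_2(o)$. This would give $H_1(o)\subseteq D_1\subseteq H_1(o)$, hence $\partial o=\partial d$ and $o=d$.

*The perturbation.* Mark $\infty$, and mark one point in each nonempty intersection recorded by the matrices $M(o,d)$ with $o\neq d$. Choose a small open disk $N\subseteq t_1\cup e\cup t_2$ around a point of $e$, containing none of these finitely many points. Bend a short segment of $e$ into $t_1$ by a homeomorphism $h$ of $S$ that is piecewise linear in the coordinates of $K$ and is the identity outside $N$. Then $d'=h(d)$ is a simple region. Like $d$, it is the image of a polyhedron in $|K|$, so it is semi-algebraic. Its boundary and its sides $D_i'=h(D_i)$ satisfy
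$$\partial d'\subseteq\partial d\cup t_1,\qquad D_1'\subseteq D_1,\qquad D_2'\subseteq D_2\cup e\cup t_1.\tag{2}$$
We have $\partial d\subseteq\partial A$, whereas $\partial d'$ meets $t_1\subseteq A^\circ\cup A^e$. So $M(A,d')\ne M(A,d)$.

*The other atoms.* Let $o\ne d$. Since $h$ fixes the marked points, every true entry of $M(o,d)$ is true in $M(o,d')$. For the converse, let $H$ be a side of $o$ and use (2).

- If $\partial o$ meets $\partial d'$, it meets $\partial d$, because it misses $t_1$.
- If $H$ meets $D_1'$, it meets $D_1$.
- If $H$ meets $D_2'$, it meets $D_2\cup e\subseteq\overline{D_2}$ or it meets $t_1$. In the first case it meets $D_2$ because it is open. In the second case $H=H_1(o)$, which meets $D_2$ by (1).

So the two matrices have the same centre and the same corners. By Lemma 1, applied to the sides, the corners determine the other four entries. ∎

## 5. Further Discussion and Related Works

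### 5.1 The Original Proof

Proposition 2 and Theorems 1 and 2 are due to Li [8], whose proof is the only earlier one we know for the general result. As he notes, McKenney, Praing and Schneider [10] had studied sufficiency for simple regions with holes.

Several ingredients above come from [8]. These are the graphs of even degree (Appendix A there), the treatment of the centre entry (Lemma 1 there), the connectedness test for meeting a boundary (Lemma 3 there), and a local perturbation that avoids marked points (Lemma 9 there). For two bounded components, our Lemma 3 restates Lemma 8 of [8], whose proof also uses connectedness twice.

The savings are the following.

1. Lemma 2 identifies the far side of an *arbitrary* cycle at once. This replaces the two reachability arguments that locate the cycles of a chosen cycle decomposition. It also makes the one-point intersection property a purely graph-theoretic fact.
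2. Lemma 3 is stated for sides, so it includes the unbounded components and has no cases. The inclusion tests for envelopes (Lemmas 6 and 7 of [8]) disappear, and so does the separate argument for the boundary–exterior entry (Lemma 5 of [8]).
3. Rule (1) treats all atoms together, whereas [8] writes out one kind of atom and leaves the other two to analogy.

Proposition 1 takes the place of the cell decomposition, and of the picture of sectors around a boundary point, used in [8].

### 5.2 Related Works on Jordan Curves and Their Sides

We claim no novelty for the content of Lemma 2. It is a form of the familiar fact that the boundary of a face of a plane graph is a union of cacti, and it is close to the duality between cycles and minimal cuts [4, Chapter 4]. Representations by Jordan curves are also known for larger classes of sets. Ambrosio, Caselles, Masnou and Morel [1] treat sets of finite perimeter. Zhang and Z. Li [14] treat regular open semianalytic sets with bounded boundary, also using cycle decompositions of even graphs.

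Putting disks and their complements on an equal footing has precedents in spatial reasoning too, namely Egenhofer's spherical relations [5] and the complemented disk algebra studied in [9].

## 6. Conclusion

The atoms of a bounded semi-algebraic region are the disks bounded by the cycles on the boundaries of its components. Their sides separate each component from every connected open set that misses it, and this gives sufficiency. Each boundary edge lies on at most two atoms, and this gives necessity. Both facts, as well as the structure of faces, holes and envelopes, follow from Lemma 2.

## Appendix A. Proof of Proposition 2

By Lemma 2, distinct cycles of $G_c$ have no common edge. They also share at most one vertex. Otherwise some path in the second cycle would join two distinct vertices of the first and have no other point on it. Together with a path in the first cycle, it would form a third cycle sharing edges with both, contrary to Lemma 2.

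Let $\gamma_i$ be the cycles of $G_c$, and let $a_i$ be the simple region bounded by $\gamma_i$. The open sets $\gamma_i^-$ partition $S\setminus\overline c$. So for $i\ne j$ the closures of $\gamma_i^-$ and $\gamma_j^-$ intersect only in $\gamma_i\cap\gamma_j$, which has at most one point.

Suppose $c\ne b_0$. Exactly one of the sets $\gamma_i^-$, say $\gamma_0^-$, contains $\infty$. Thus $\gamma_0^-=a_0^e$, and $\gamma_i^-=a_i^\circ$ for $i\ge1$. It follows that $a_i\subseteq a_0$ and $\overline c=a_0\setminus\bigcup_{i\ge1}a_i^\circ$. The interior of $\overline c$ is connected, as it lies between $c$ and $\overline c$. So $\overline c$ is a simple region with holes. Its holes are the $a_i$ with $i\ge1$, and its envelope is $a_0$.

Suppose $c=b_0$. Then $\gamma_i^-=a_i^\circ$ for all $i$. The envelope $\widehat A$ is the union of the closures of the finitely many bounded components. Hence it is a bounded region, it misses $b_0$, and it contains $A=\overline{A^\circ}$ and every bounded component. So $\widehat A=S\setminus b_0$. Its exterior $b_0$ is connected, and its interior $S\setminus\overline{b_0}$ has the connected components $a_i^\circ$. Therefore $\widehat A=\bigcup_i a_i$ is a composite region with faces $a_i$. ∎
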